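\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Vc}{\mathcal{V}^c}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Obs}{\mathcal{O}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}

\title{Identifying optimal regimes under treatment non-compliance:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a trial compares two active treatments and patients may take neither, a binary instrument does not identify the value of a treatment regime among compliers. Pham, Lynch, McKay and Ertefaie state that this value and its maximizer are identified once a sensitivity model is fixed. We prove this identification claim, for every class of regimes, from one chain of three equalities. The proof needs no outcome density, no separate calculation for each arm, no monotonicity and no exclusion restriction. It also shows that the formula printed in their theorem is false in general: it averages over the covariates of the whole population instead of those of the compliers. We give the correct formula, which is simpler, and determine exactly when the printed one holds. A three-point example shows that the printed formula can select a suboptimal linear rule. We also derive the properties of the associated multiply robust estimator from a two-term remainder identity.

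\medskip
\noindent\textbf{Keywords:} Canonical gradients, compliers, instrumental variables, sensitivity analysis, value function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An individualized treatment regime uses a patient's characteristics to choose a treatment, and it is judged by its value, the mean outcome when it is followed. If many patients do not take what they are assigned, the value of assigning a treatment can be far from the value of receiving it. The two agree among compliers, the patients who would take whichever treatment they were given.

Without unmeasured confounding, the value is an inverse probability weighted mean \citep{qian2011}, and maximizing it is a weighted classification problem \citep{zhao2012}. Instrumental variable (IV) methods \citep{angrist1996} allow treatment receipt to be confounded, and \citet{cui2021} use them to identify the compliers' value when receipt is binary. With two active treatments and the option of taking neither, however, even the proportion of compliers is unidentified. \citet{ertefaie2016}, following \citet{gilbert2003}, address this with a logistic sensitivity model for the probability of being a complier given the outcome; \citet{jemiai2007} study models of this kind with covariates.

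\citet{pham2022} carry this approach over to treatment regimes. Their main result, Theorem 3.1, makes three assertions: the compliers' value is identified for given sensitivity parameters; it equals a certain weighted mean $\Psi(\pi)$; and the optimal regime maximizes $\Psi$. The only proof we know of is the original one. It obtains the compliers' outcome density from Bayes' rule, encodes each arm by a polynomial in the instrument and the treatment, converts an iterated integral into an expectation in each arm, and recombines the arms.

In this paper, we (1) prove the first assertion in full, under fewer assumptions, by a short argument that has none of these steps; (2) show that the second and third assertions are false as printed, so that they admit no proof, and replace them with formulas valid for every class of regimes; and (3) recover the printed assertions under additional conditions, necessary and sufficient in the case of the value formula. We also shorten the analysis of the multiply robust estimator in Theorem 3.2 of \citep{pham2022}.

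The idea is that the sensitivity weight is the conditional expectation of the complier indicator given the data, so it may be exchanged for that indicator inside an expectation. The device is not ours: \citet{abadie2002} use this projection as a weight in the binary IV model. Averaging over the compliers' covariate distribution is standard in principal score methods \citep{ding2017,jiang2022}, and \citet{park2026} do so in a sensitivity analysis of policy values with binary receipt. The effect of reweighting covariates on an optimal rule is discussed by \citet{kallus2021}. What we add is the use of these ideas to shorten and correct the theorem of \citep{pham2022}.

\section{Problem Setting}
\label{sec:setting}

\subsection{Notation}

We observe $n$ independent copies of $\Obs=(X,Z,A,Y)\sim P_0$. Here $X$ holds the baseline covariates, $Z\in\{-1,1\}$ is the instrument, $A\in\{-1,0,1\}$ is the treatment taken, with $0$ for none, and $Y$ is a real outcome. The potential variables are $A(z)$ and $Y(z,a)$. We write $f(z\mid X)$ and $f(a,z\mid X)$ for the conditional probabilities of $\{Z=z\}$ and $\{A=a,Z=z\}$.

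The compliers form the principal stratum \citep{frangakis2002} called S4 in \citep{pham2022}. Their indicator and their principal score are
\[
S=I\{A(1)=1,\ A(-1)=-1\},\qquad e(X)=E(S\mid X).
\]
A regime is a measurable map $\pi$ from covariates to $\{-1,1\}$, and $\D$ is any class of regimes. The outcome under $\pi$ is $Y(\pi)=Y\{z,A(z)\}$ at $z=\pi(X)$.\footnote{The definition displayed in \citep{pham2022} has the observed $A$ in place of $A(z)$, which under the exclusion restriction would give $Y(\pi)=Y$ for all $\pi$. We use the meaning that their proof uses. Section~\ref{sec:example} refutes the printed formula under either reading.} We take $SY(\pi)$ to be integrable for $\pi\in\D$, so that the values below are finite, and put
\[
\Vc(\pi)=E\{Y(\pi)\mid S=1\},\qquad m_\pi(X)=E\{Y(\pi)\mid X,S=1\}.
\]
An optimal regime $\pi_c^{opt}$ is a maximizer of $\Vc$ over $\D$. For a fixed $\pi$ we abbreviate
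\[
T=I\{\pi(X)=Z\},\qquad f_Z=f\{\pi(X)\mid X\}=E(T\mid X).
\]
Relations between random variables hold almost surely, and $\|\cdot\|$ is the $L_2(P_0)$ norm.

\subsection{Identification assumptions}

The conditions imposed in \citep{pham2022} are the following.

\begin{assumption}[IV conditions]\label{assump:iv}\leavevmode
\begin{itemize}
\item[(1A)] Consistency: $A=A(Z)$ and $Y=Y(Z,A)$.
\item[(1B)] Relevance: $p(A=1\mid Z=1,X)>p(A=1\mid Z=-1,X)$.
\item[(1C)] Exclusion: $Y(1,a)=Y(-1,a)$ for each $a$.
\item[(1D)] Independence: given $X$, the instrument is independent of the collection of all $A(z)$ and $Y(z,a)$.
\end{itemize}
\end{assumption}

\begin{assumption}[Positivity]\label{assump:pos}
Both $f(1\mid X)$ and $f(-1\mid X)$ are bounded away from zero.
\end{assumption}

\begin{assumption}[Monotonicity]\label{assump:mono}
The pair $\{A(-1),A(1)\}$ takes each of the values $(1,-1)$, $(1,0)$ and $(0,-1)$ with probability zero.
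\end{assumption}

Our proofs use neither (1C) nor Assumption~\ref{assump:mono}. We list them because the counterexample must satisfy them.

\subsection{Preliminaries}

The sensitivity model of \citep{pham2022} specifies the probability of being a complier given the data:
\begin{equation}\label{eq:w}
w:=E(S\mid\Obs)=I(A=Z)\,\frac{\exp\{\mathcal{G}(X,Y,\alpha_Z)\}}{1+\exp\{\mathcal{G}(X,Y,\alpha_Z)\}}.
\end{equation}
The real function $\mathcal{G}$ and the sensitivity parameters $(\alpha_{-1},\alpha_{+1})$ are given, so $w$ is a known function of $\Obs$. Let $\gamma(A,Z,X)=E(w\mid A,Z,X)$ and
\begin{equation}\label{eq:psi}
\Psi(\pi)=E(TW),\qquad W=\frac{A(A+Z)\,Yw}{2\gamma(A,Z,X)f(A,Z\mid X)},
\end{equation}
with $W=0$ when $A\neq Z$. Statements about $\Psi(\pi)$ presuppose that $TW$ is integrable. The two formulas printed in Theorem 3.1 of \citep{pham2022} are
\begin{equation}\label{eq:printed}
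\Vc(\pi)=\Psi(\pi)\qquad\text{and}\qquad \pi_c^{opt}=\argmax_{\pi\in\D}\Psi(\pi).
\end{equation}

\section{Methodology}
\label{sec:method}

A complier whose assignment agrees with $\pi$ has observed outcome $Y(\pi)$. If $S$ were observed, ordinary inverse probability weighting of the compliers would therefore identify $\Vc(\pi)$. By \eqref{eq:w}, replacing $S$ with $w$ leaves the weighted means unchanged. This gives our main result; all proofs are in Section~\ref{sec:proofs} of the supplementary material.

\begin{theorem}\label{th:main}
Suppose that (1A), (1B), (1D), Assumption~\ref{assump:pos} and model \eqref{eq:w} hold. Then $e(X)>0$, and the following hold for every $\pi\in\D$.
\begin{itemize}
\item[(a)] Given the sensitivity parameters, the compliers' value is nonparametrically identified by
\begin{equation}\label{eq:value}
\Vc(\pi)=\frac{1}{E(w)}\,E\left[\frac{I\{\pi(X)=Z\}\,Yw}{f(Z\mid X)}\right].
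\end{equation}
Hence, for any class $\D$, the optimal regimes are identified by
\begin{equation}\label{eq:opt}
\argmax_{\pi\in\D}\Vc(\pi)=\argmax_{\pi\in\D}E\left[\frac{I\{\pi(X)=Z\}\,Yw}{f(Z\mid X)}\right].
\end{equation}
\item[(b)] The functional \eqref{eq:psi} satisfies $\Psi(\pi)=E\{m_\pi(X)\}$.
\end{itemize}
\end{theorem}

Part (b) is what the calculation in \citep{pham2022} establishes. The compliers' value, however, is $E\{m_\pi(X)\mid S=1\}$. The conditioning on $S=1$ in the outer expectation is lost at the second equality of the first display of their proof.

\subsection{Weighted learning with sensitivity parameters}
\label{sec:ipw}

By \eqref{eq:opt}, the classification weight that targets the compliers is $Yw/f(Z\mid X)$. It involves neither $\gamma$ nor the distribution of $A$ given $(Z,X)$. In a randomized trial it is known once the sensitivity parameters are fixed. The next result says when the original weight $W$ can still be used.

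\begin{corollary}\label{cor:printed}
Under the conditions of Theorem~\ref{th:main}:
\begin{itemize}
\item[(a)] We have
\[
\Vc(\pi)-\Psi(\pi)=\frac{\mathrm{Cov}\{e(X),m_\pi(X)\}}{E\{e(X)\}}.
\]
Thus the first formula in \eqref{eq:printed} holds if and only if this covariance is zero. In particular, it holds for all $\pi$ if $e(X)$ is constant.
\item[(b)] If some $\pi^*\in\D$ satisfies $m_{\pi^*}(X)\ge m_\pi(X)$ for every $\pi\in\D$, then $\Vc$ and $\Psi$ have the same maximizers over $\D$.
\end{itemize}
\end{corollary}

Part (b) applies whenever $\D$ contains the rule $\sign\{\Delta(X)\}$, with ties broken arbitrarily, where $\Delta(X)=E\{Y(1,1)-Y(-1,-1)\mid X,S=1\}$ is the blip function. The second formula in \eqref{eq:printed} is therefore correct for unrestricted regimes.

\subsection{Multiply robust sensitivity analyses}
\label{sec:mr}

Theorem 3.2 of \citep{pham2022} concerns a multiply robust estimator, whose target is $\Psi(\pi)$. Its analysis also becomes short when the arms are handled together. Nothing in this subsection is needed for Theorem~\ref{th:main}.

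Fix $\pi$ and evaluate every nuisance function at $z=\pi(X)$:
\begin{gather*}
f_A=p(A=z\mid Z=z,X),\qquad \gamma=\gamma(z,z,X),\qquad Q=E(Yw\mid A=Z=z,X),\\
\delta=Q/\gamma,\qquad \kappa=E\{Yw/(\gamma f_A)\mid Z=z,X\}.
\end{gather*}
The true $\kappa$ equals $\delta$, but it is estimated separately. With $\eta=(f_Z,f_A,\gamma,Q,\kappa)$, the estimating function of \citep{pham2022} is
\begin{align}
\xi(\eta)&=\frac{T\,I(A=Z)\{Yw-Q-\delta(w-\gamma)\}}{f_Zf_A\gamma}+\frac{T(\delta-\kappa)}{f_Z}+\kappa\nonumber\\
&=\frac{Tw(Y-\delta)}{f_Zf_A\gamma}+\frac{T(\delta-\kappa)}{f_Z}+\kappa.\label{eq:xi}
\end{align}
The estimator is the sample mean $\hat\Psi(\pi)=P_n\xi(\hat\eta)$, with $\hat\delta=\hat Q/\hat\gamma$. We use cross-fitting \citep{chernozhukov2018}: the sample is split into a fixed number of folds of comparable size, and each fold uses an $\hat\eta$ fitted on the others.

\begin{assumption}[Nuisance estimators]\label{assump:rate}\leavevmode
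\begin{itemize}
\item[(4A)] $E(Y^2)<\infty$. For some $\epsilon>0$, the true and estimated $f_Z,f_A,\gamma$ lie in $[\epsilon,1]$, and the true and estimated $Q,\kappa$ lie in $[-1/\epsilon,1/\epsilon]$. There is a nonrandom $\eta^*$ with $\|\hat\eta-\eta^*\|=o_p(1)$ in each fold.
\item[(4B)] $\eta^*=\eta$ and, in each fold,
\[
(\|\hat f_A-f_A\|+\|\hat\gamma-\gamma\|)(\|\hat Q-Q\|+\|\hat\gamma-\gamma\|)+\|\hat f_Z-f_Z\|\,\|\hat\kappa-\kappa\|=o_p(n^{-1/2}).
\]
\end{itemize}
\end{assumption}

Every product in (4B) occurs in the rate assumption of \citep{pham2022}. The remaining requirements are our choice of the regularity conditions that they leave unstated.

\begin{theorem}\label{th:mr}
Under (4A), $\hat\Psi(\pi)$ is consistent for $\Psi(\pi)$ if $\eta^*$ agrees with $\eta$ in any one of the triples $(f_A,\gamma,f_Z)$, $(f_A,\gamma,\kappa)$ and $(\gamma,f_Z,Q)$. Under (4A) and (4B),
\[
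\hat\Psi(\pi)-\Psi(\pi)=P_n\{\xi(\eta)-\Psi(\pi)\}+o_p(n^{-1/2}).
\]
Moreover, $\xi(\eta)-\Psi(\pi)$ is the canonical gradient of $\Psi(\pi)$ in the nonparametric model for $\Obs$, with the function $w$ held fixed.
\end{theorem}

The gradient in \citep{pham2022} is computed in this same nonparametric model. We do not prove their further assertion of local efficiency in a union of working models.

\section{A Counterexample}
\label{sec:example}

\subsection{Generative model}

Let $X$ be uniform on $\{-1,0,1\}$, and set
\[
e(\pm1)=\tfrac1{10},\quad e(0)=\tfrac3{10},\qquad b(\pm1)=2,\quad b(0)=-1.
\]
Given $X$, let $\{A(-1),A(1)\}$ equal each of $(-1,1)$, $(-1,0)$ and $(0,1)$ with probability $e(X)$, and $(0,0)$ otherwise. Let $Y(z,a)=a\,b(X)$, let $Z$ be an independent fair sign, and define $A$ and $Y$ by (1A).

Relevance reads $2e(X)>0$, and the rest of Assumptions \ref{assump:iv}--\ref{assump:mono} holds by construction. Given $X$ and $A=Z=z$, the outcome is constant and half of the patients are compliers. Hence $w=I(A=Z)/2$, which is model \eqref{eq:w} with $\mathcal{G}=0$. This is the linear sensitivity function of \citep{pham2022} with all coefficients zero.

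\subsection{Values and optimal rules}

Here $\gamma(z,z,X)=1/2$ and $f(z,z\mid X)=e(X)$, so $W=I(A=Z)Y/e(X)$ and $\Psi(\pi)=E\{\pi(X)b(X)\}$. Among compliers, $X$ takes the values $-1,0,1$ with probabilities $1/5,3/5,1/5$. Directly from the definitions, then,
\[
\Psi(\pi)=\frac{2\pi(-1)-\pi(0)+2\pi(1)}{3},\qquad
\Vc(\pi)=\frac{2\pi(-1)-3\pi(0)+2\pi(1)}{5}.
\]
Let $\D$ consist of the linear rules $\sign(\beta_0+\beta_1x)$, with $\sign(0)=1$. Table~\ref{tab:example} lists all six. The two functionals differ at every one of them. The unique maximizer of $\Psi$ has value $1/5$ among compliers, whereas the best value in $\D$ is $3/5$. Both formulas in \eqref{eq:printed} therefore fail. Under the literal reading $Y(\pi)=Y$, every rule has value $0$ among compliers, and again $\Vc\neq\Psi$.

\begin{table}[ht]
\centering
\caption{Exact values of the linear rules. Column maxima are in bold.}
\label{tab:example}
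\smallskip
\begin{tabular}{lrr}
\hline
Signs of $\pi(-1),\pi(0),\pi(1)$ & $\Psi(\pi)$ & $\Vc(\pi)$\\
\hline
$(+,+,+)$ & $\mathbf{1}$ & $1/5$\\
$(+,-,-)$ or $(-,-,+)$ & $1/3$ & $\mathbf{3/5}$\\
$(+,+,-)$ or $(-,+,+)$ & $-1/3$ & $-3/5$\\
$(-,-,-)$ & $-1$ & $-1/5$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

The central claim of \citep{pham2022} stands: the sensitivity model identifies the compliers' value and their optimal regimes. The original weight also targets the correct unrestricted rule. The correction matters when a value is reported or the class of rules is restricted. Our proof uses the logistic form only to ensure that $w>0$ when $A=Z$, so it covers any other link with that property.

Like the original theorem, Theorem~\ref{th:main} assumes that model \eqref{eq:w} is true, and this restricts the observed distribution. Applying the first identity in \eqref{eq:two} below to the two constant rules gives
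\[
\gamma(1,1,X)\,p(A=1\mid Z=1,X)=e(X)=\gamma(-1,-1,X)\,p(A=-1\mid Z=-1,X).
\]
Sensitivity parameters for which the outer expressions differ are incompatible with the observed distribution, and the theorem gives neither \eqref{eq:psi} nor \eqref{eq:value} a causal meaning at such parameters. \citet{park2026} characterize compatibility across arms when receipt is binary. A low-dimensional parametrization that guarantees it with two active treatments would be useful.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs of Theorems \ref{th:main} and \ref{th:mr} and Corollary \ref{cor:printed}}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}

For $h(y)=1$, $|y|$ or $y$,
\begin{equation}\label{eq:chain}
\begin{aligned}
E\{Tw\,h(Y)\mid X\}
&=E\{TS\,h(Y)\mid X\} &&\text{since } w=E(S\mid\Obs),\\
&=E[TS\,h\{Y(\pi)\}\mid X] &&\text{since } Y=Y(\pi)\text{ when }T=1,\text{ by (1A)},\\
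&=f_Z\,E[S\,h\{Y(\pi)\}\mid X] &&\text{by (1D)}.
\end{aligned}
\end{equation}
The case $h(y)=|y|$ shows that $TwY/f_Z$ is integrable. The other two cases read
\begin{equation}\label{eq:two}
E(Tw\mid X)=f_Z\,e(X),\qquad E(TwY\mid X)=f_Z\,E\{SY(\pi)\mid X\}.
\end{equation}
The first identity holds for every regime. With $\pi\equiv1$ it gives $e(X)>0$, because $w>0$ on $\{A=Z=1\}$, an event of positive probability given $X$ by (1B) and Assumption~\ref{assump:pos}.

(a) Divide the second identity by $f_Z$ and take expectations:
\[
E(TwY/f_Z)=E\{SY(\pi)\}=E(S)\,\Vc(\pi).
\]
This is \eqref{eq:value}, since $E(S)=E(w)$ and $f_Z=f(Z\mid X)$ when $T=1$. As $E(w)>0$ does not depend on $\pi$, \eqref{eq:opt} follows.

(b) Both $TW$ and $Tw$ vanish unless $A=Z=\pi(X)$. On that event $A(A+Z)/2=1$, and $\gamma(A,Z,X)f(A,Z\mid X)=E(Tw\mid X)$ by the definition of $\gamma$. Hence $TW=TwY/E(Tw\mid X)$. By \eqref{eq:two}, its mean given $X$ is $E\{SY(\pi)\mid X\}/e(X)=m_\pi(X)$. \qed

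\subsection{Proof of Corollary \ref{cor:printed}}

Conditioning on $X$ gives $\Vc(\pi)=E\{e(X)m_\pi(X)\}/E\{e(X)\}$. Subtracting $\Psi(\pi)=E\{m_\pi(X)\}$ proves (a). For (b), each of $\Vc(\pi^*)-\Vc(\pi)$ and $\Psi(\pi^*)-\Psi(\pi)$ is the mean of the nonnegative variable $m_{\pi^*}(X)-m_\pi(X)$ times a strictly positive weight. Both differences are thus nonnegative, and each is zero exactly when $m_\pi(X)=m_{\pi^*}(X)$. \qed

\subsection{Proof of Theorem \ref{th:mr}}

We follow the standard route through an exact second-order remainder, reviewed by \citet{kennedy2022}. The definitions alone, without causal assumptions, give
\[
E(T\mid X)=f_Z,\qquad E(Tw\mid X)=f_Zf_A\gamma,\qquad E(TwY\mid X)=f_Zf_A\gamma\delta,
\]
and so $\Psi(\pi)=E(\delta)$. Substitute these into \eqref{eq:xi} and use $\kappa=\delta$. For any fixed $\bar\eta$ within the bounds of (4A), with $\bar\delta=\bar Q/\bar\gamma$,
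\begin{equation}\label{eq:rem}
E\{\xi(\bar\eta)\mid X\}-\delta
=\frac{f_Z}{\bar f_Z}\left(\frac{f_A\gamma}{\bar f_A\bar\gamma}-1\right)(\delta-\bar\delta)
+\left(\frac{f_Z}{\bar f_Z}-1\right)(\kappa-\bar\kappa).
\end{equation}
Both terms vanish when any one of the three triples is correct.

\medskip
\noindent\emph{Consistency and asymptotic linearity.} Let $K$ denote constants depending only on $\epsilon$. The bounds in (4A) pass to $\eta^*$ and give $|\xi(\hat\eta)-\xi(\eta^*)|\le K(1+|Y|)|\hat\eta-\eta^*|$. Thus, for every $M>0$,
\[
\|\xi(\hat\eta)-\xi(\eta^*)\|\le K(1+M)\|\hat\eta-\eta^*\|+K\|(1+|Y|)I(|Y|>M)\|,
\]
and the left side is $o_p(1)$. Let $P_{n,k}$ be the empirical mean over fold $k$. Chebyshev's inequality, conditional on the other folds, gives $(P_{n,k}-P_0)\{\xi(\hat\eta)-\xi(\eta^*)\}=o_p(n^{-1/2})$. Therefore
\[
P_{n,k}\,\xi(\hat\eta)-\Psi(\pi)=(P_{n,k}-P_0)\xi(\eta^*)+\{P_0\xi(\hat\eta)-\Psi(\pi)\}+o_p(n^{-1/2}).
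\]
The first term on the right is $O_p(n^{-1/2})$. The term in braces converges in probability to $P_0\xi(\eta^*)-\Psi(\pi)$, which by \eqref{eq:rem} is zero if one of the triples is correct. Under (4B) it is $o_p(n^{-1/2})$, by \eqref{eq:rem}, the Cauchy--Schwarz inequality and $|\hat\delta-\delta|\le K(|\hat Q-Q|+|\hat\gamma-\gamma|)$. Averaging over the folds, in proportion to their sizes, proves both claims.

\medskip
\noindent\emph{Canonical gradient.} Let $dP_t=(1+ts)\,dP_0$, where $s$ is bounded with mean zero, and let $\Psi_t$ be the functional \eqref{eq:psi} at $P_t$. For an integrable $U$ and a $\sigma$-field $\mathcal F$,
\[
E_t(U\mid\mathcal F)-E(U\mid\mathcal F)=\frac{t\,\mathrm{Cov}(U,s\mid\mathcal F)}{1+tE(s\mid\mathcal F)}.
\]
With (4A), this shows that $f_Z$, $f_A$ and $\gamma$ change by $O(t)$ uniformly, and that $Q$ and $\delta=\kappa$ change by $O(t)$ in $L_1(P_0)$. Apply \eqref{eq:rem} under $P_t$, taking for $\bar\eta$ the value $\eta$ at $P_0$. It gives $P_t\xi(\eta)-\Psi_t=O(t^2)$, so
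\[
\frac{d\Psi_t}{dt}\bigg|_{t=0}=E\big[\{\xi(\eta)-\Psi(\pi)\}\,s\big].
\]
The function $\xi(\eta)-\Psi(\pi)$ has mean zero and finite variance, and bounded scores are dense among such functions. It is therefore the canonical gradient. \qed

\end{document}
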